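\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{subsection}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\renewcommand\qedsymbol{$\blacksquare$}

\title{An averaging inequality for chains with complete connections, with an
application to stationarity of time series on general spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Franchi and Truquet proved that a transition kernel with infinite memory
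defines a unique stationary time series, and that this series is ergodic, when
the total variation coefficients of the kernel are smaller than one and
summable. We give a short proof of this theorem. It rests on one inequality:
after $n$ transitions, the oscillation of a function is at most a weighted
average of its first $n+1$ variations. The inequality follows by induction from
a bound on a single transition, and it replaces the coupling of paths, the
auxiliary Markov chain and the renewal estimate of the original proof. The same
argument covers non-compact spaces, undominated kernels and coefficients that
only satisfy a condition of Harris--Berbee type.
\end{abstract}

\section{Introduction}\label{sec:1}

Many time series models are specified through the conditional distribution of
the next observation given the entire past. The first question about such a
model is whether it has a stationary solution, and whether this solution is
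unique and ergodic. \citet[Theorem 2.1]{FT} give a positive answer when the
influence of the remote past, measured in total variation, is summable and the
conditional distributions overlap uniformly. Their models on the simplex, the
hypercube and the sphere are all built on this result. The purpose of the
present note is to give it a simpler proof.

Processes of this kind are known as chains with complete connections, and the
main difficulty is to show that they forget their initial condition. Two
methods are available for this on general state spaces. The first goes back to
\citet{DF}; see \citet{IG} for the general theory. It works with the laws of
blocks of observations. One bounds from below the overlap of two such laws,
bounds their distance when the two pasts have a long common part, and combines
the two estimates in a recursion involving both the time and the block length.
The second method is coupling, for which we refer to \citet{Harris} and
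\citet{BFG}, and to \citet{Truquet} or \citet{CGT} for later uses. It is the
one followed by \citet{FT}. Two paths are built from a jointly measurable
family of maximal couplings, the time since their last disagreement is compared
with a Markov chain on the integers, and the return probabilities of that chain
are controlled by a renewal argument, Proposition 2 of \citet{BFG}.

Other arguments apply under different assumptions. The proofs of \citet{Keane}
and \citet{Walters} use compactness and a continuous positive kernel, whereas
here the kernel is only measurable in each coordinate. The uniqueness criteria
of \citet{JO} and \citet{BCJO} allow a much slower decay, but they concern
positive kernels on a finite alphabet. See also \citet{FM} for uniqueness
criteria of Georgii and Dobrushin type.

In this note, we only ever compare two one-step distributions. The comparison
bounds the variations of a function after one transition. With suitable
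weights, these bounds telescope, and we get the loss of memory in closed form
(Proposition \ref{prop:main}). No process on a product space, no estimate on
blocks and no renewal theory is needed. Existence, uniqueness and ergodicity
then follow from basic measure theory and Kolmogorov's extension theorem.

The closest earlier work is \citet{BFG}. Our one-step bound is the analytic
form of one step of their coupling, and for a Markov kernel it contains the
contraction inequality of \citet{Dobrushin}. Our weights are the survival
probabilities of their auxiliary chain. The passage from loss of memory to a
stationary law is classical, and we only shorten it by working with the
transition operator. Our contribution is the inequality of Proposition
\ref{prop:main} and its proof by induction, for which we know no earlier
source.

Section \ref{sec:2} contains the statements and Section \ref{sec:3} a few
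concluding remarks. Complete proofs are collected in Section \ref{sec:4}.

\section{Ergodic processes on a general state space}\label{sec:2}

\subsection{Stationary chains with complete connections}

Let $X$ be a non-empty Borel subset of a Polish space and $\X$ its Borel
$\sigma$-field. This includes the compact subsets of $\R^d$ and the open
simplex. We set $\N=\{0,1,\ldots\}$. A past is a sequence
$y=(y_0,y_1,\ldots)\in X^{\N}$, with the most recent value written first, and
the past of a process $(Y_t)_{t\in\Z}$ at time $t$ is
$Y_t^-=(Y_t,Y_{t-1},\ldots)$. For $x\in X$, we write $xy=(x,y_0,y_1,\ldots)$.
The relation $y\overset{m}{=}z$ means that $y_i=z_i$ for $0\le i<m$. It always
holds for $m=0$.

Let $P$ be a probability kernel from $(X^{\N},\X^{\otimes\N})$ to $(X,\X)$. We
look for processes such that
\begin{equation}\label{model}
\P\left(Y_t\in G\mid Y_{t-1}^-\right)=P\left(G\mid Y_{t-1}^-\right)
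\quad\text{a.s.},\qquad t\in\Z,\ G\in\X .
\end{equation}
With $d_{TV}(\mu,\nu)=\sup_{G\in\X}|\mu(G)-\nu(G)|$, the dependence on the past
is measured by the non-increasing sequence
\[
b_m=\sup\left\{d_{TV}\bigl(P(\cdot\mid y),P(\cdot\mid z)\bigr):
y\overset{m}{=}z\right\},\qquad m\in\N .
\]
We associate with it the weights
\begin{equation}\label{weights}
w_0=1,\qquad w_{m+1}=(1-b_m)w_m,\qquad W_n=w_0+\cdots+w_n .
\end{equation}

\begin{theo}\label{theo:main}
Suppose that $b_0<1$ and $\sum_{m\in\N}b_m<\infty$ or, more generally, that
$W_n\to\infty$. Then \eqref{model} has a strictly stationary solution
$(Y_t)_{t\in\Z}$. Every solution of \eqref{model} has the same distribution as
$(Y_t)_{t\in\Z}$, and this process is mixing, hence ergodic.
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The first assumption implies the second. Indeed, if $b_0<1$ and
$\sum_m b_m<\infty$, then $\Gamma=\prod_{m\ge0}(1-b_m)$ is positive and
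$W_n\ge(n+1)\Gamma$. Theorem \ref{theo:main} therefore contains Theorem 2.1 of
\citet{FT}. Their assumptions \textbf{A1} and \textbf{A2}, which ask for a
jointly measurable density, are not needed.
\item Conditions of the form $W_n\to\infty$ are well known for finite
alphabets, with various definitions of the coefficients. See \citet{Harris},
\citet{Berbee}, \citet[Remark 1]{BFG} and \citet{Stenflo}. We state the theorem
in this way because it is all that the proof uses.
\end{enumerate}

\subsection{An averaging inequality}

For a bounded measurable function $f:X^{\N}\to\R$, set
\[
Tf(y)=\int_X f(xy)\,P(\d x\mid y),\qquad
v_m(f)=\sup\left\{f(y)-f(z):y\overset{m}{=}z\right\}.
\]
Thus $T$ is the transition operator of the Markov kernel on $X^{\N}$ that adds
one observation to the past. The variations $v_m(f)$ are non-negative and
non-increasing in $m$, and $v_0(f)=\sup f-\inf f$ is the oscillation of $f$.
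The next result requires no assumption on the coefficients $b_m$.

\begin{prop}\label{prop:main}
For every bounded measurable $f:X^{\N}\to\R$ and every $n\in\N$,
\begin{equation}\label{average}
v_0(T^nf)\le\frac{1}{W_n}\sum_{m=0}^n w_m\,v_m(f).
\end{equation}
\end{prop}

\paragraph{Note.} The following remark explains the weights and is not used in
the proofs. The auxiliary chain $(S_n)$ of \citet{BFG} starts at $0$, and moves
from $m$ to $0$ with probability $b_m$ and to $m+1$ otherwise. Splitting on its
last visit to $0$ gives $\sum_{m=0}^n w_m\P(S_{n-m}=0)=1$. Combining such a
last-visit identity with monotonicity is a familiar device for random walks, as
in \citet{DE}. Our induction applies the same idea directly to the oscillations
$v_0(T^nf)$, which are monotone in $n$ simply because $T$ is an average.

\section{Conclusion}\label{sec:3}

The existence, uniqueness and ergodicity of a chain with complete connections
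follow from the single inequality \eqref{average}. The models of \citet{FT} can
thus be constructed without coupling, and the compactness of their state spaces
is only useful for checking the assumptions on the coefficients $b_m$.

The proof also gives the explicit bound $k/W_n$ for the loss of memory on a
block of length $k$; see \eqref{memory} below. This bound never decays faster
than $1/n$. When the coefficients decrease quickly and sharp mixing rates are
wanted, the finer analysis of \citet{BFG} remains the appropriate tool.

\section{Proofs of the results}\label{sec:4}

\subsection{Proof of Proposition \ref{prop:main}}

We first show that, for all $m\in\N$,
\begin{equation}\label{onestep}
v_m(Tf)\le(1-b_m)\,v_{m+1}(f)+b_m\,v_0(f).
\end{equation}
Fix $y\overset{m}{=}z$ and let
$\delta=d_{TV}\bigl(P(\cdot\mid y),P(\cdot\mid z)\bigr)\le b_m$. Write
$P(\cdot\mid y)=\rho+\mu$ and $P(\cdot\mid z)=\rho+\nu$, where $\rho$ is the
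minimum of the two measures. Then $\rho$ has mass $1-\delta$, while $\mu$ and
$\nu$ are non-negative with mass $\delta$. Since $xy\overset{m+1}{=}xz$ for
every $x\in X$,
\begin{align*}
Tf(y)-Tf(z)
&=\int\bigl[f(xy)-f(xz)\bigr]\rho(\d x)
  +\int f(xy)\,\mu(\d x)-\int f(xz)\,\nu(\d x)\\
&\le(1-\delta)\,v_{m+1}(f)+\delta\,v_0(f).
\end{align*}
As $v_{m+1}(f)\le v_0(f)$, we may replace $\delta$ by $b_m$, which gives
\eqref{onestep}.

We now prove \eqref{average}, for all $f$, by induction on $n$. For $n=0$ it is
an equality. Let $n\ge1$. Since $\inf f\le Tf\le\sup f$, the operator $T$ does
not increase oscillations, so that $v_0(T^nf)\le v_0(f)$. Using the induction
hypothesis for $Tf$, and then \eqref{onestep} and \eqref{weights}, we get
\begin{align*}
W_n\,v_0(T^nf)
&\le W_{n-1}\,v_0\bigl(T^{n-1}(Tf)\bigr)+w_n\,v_0(f)\\
&\le\sum_{m=0}^{n-1}w_m\,v_m(Tf)+w_n\,v_0(f)\\
&\le\sum_{m=0}^{n-1}\Bigl[w_{m+1}\,v_{m+1}(f)+(w_m-w_{m+1})\,v_0(f)\Bigr]
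   +w_n\,v_0(f)
 =\sum_{m=0}^{n}w_m\,v_m(f).
\end{align*}
\hfill\qedsymbol

\subsection{Proof of Theorem \ref{theo:main}}

Assume that $W_n\to\infty$. Then $b_m\to0$, since a positive limit would make
$w_m$ decay geometrically. Let $\mathcal{C}$ be the vector space of bounded
measurable functions $f$ on $X^{\N}$ such that $v_m(f)\to0$. By
\eqref{onestep}, $T$ maps $\mathcal{C}$ into itself.

For $f\in\mathcal{C}$, the intervals $[\inf T^nf,\sup T^nf]$ are nested, and
their lengths tend to $0$ by \eqref{average} and Ces\`aro's lemma. Hence $T^nf$
converges uniformly to their common point, which we call $\Lambda(f)$. The map
$\Lambda$ is linear, with $|\Lambda(f)|\le\|f\|_\infty$ and
$\Lambda(Tf)=\Lambda(f)$.

For $k\ge1$ and $A\in\X^{\otimes k}$, let $f_A(y)=\ind_A(y_0,\ldots,y_{k-1})$.
We have $v_m(f_A)\le1$ for $m<k$ and $v_m(f_A)=0$ for $m\ge k$. Setting
$\pi_k(A)=\Lambda(f_A)$, we deduce from \eqref{average} that
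\begin{equation}\label{cyl}
\left\|T^nf_A-\pi_k(A)\right\|_\infty\le k/W_n .
\end{equation}

\paragraph{Existence.}
Fix a past $y^*$. By \eqref{cyl}, the probability measures
$A\mapsto T^nf_A(y^*)$ converge to $\pi_k$ uniformly in $A\in\X^{\otimes k}$,
so $\pi_k$ is a probability measure. Since $f_{A\times X}=f_A=Tf_{X\times A}$,
\[
\pi_{k+1}(A\times X)=\pi_k(A)=\pi_{k+1}(X\times A).
\]
By Kolmogorov's extension theorem, consistent finite-dimensional distributions
on a standard Borel space are those of a process
\citep[Chapter 6]{Kallenberg}. There is thus a process $(Y_t)_{t\in\Z}$ such
that $(Y_t,\ldots,Y_{t-k+1})$ has law $\pi_k$ for all $t$ and $k$. It is
strictly stationary by construction.

Next, we have
\begin{equation}\label{mean}
\E f(Y_t^-)=\Lambda(f),\qquad f\in\mathcal{C},\ t\in\Z .
\end{equation}
Indeed, both sides are linear and continuous for $\|\cdot\|_\infty$, and they
agree on the functions $f_A$. These functions span a dense subspace of
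$\mathcal{C}$, because $f$ is within $v_k(f)$ of
$y\mapsto f(y_0,\ldots,y_{k-1},y^*)$, which is a uniform limit of simple
functions of $k$ coordinates.

For $G\in\X$, we have $Tf_{G\times A}=P(G\mid\cdot)f_A$. Two applications of
\eqref{mean} give
\[
\E\left[\ind_G(Y_t)f_A(Y_{t-1}^-)\right]
=\Lambda(f_{G\times A})=\Lambda(Tf_{G\times A})
=\E\left[P(G\mid Y_{t-1}^-)f_A(Y_{t-1}^-)\right].
\]
As $k$ and $A$ vary, the events $\{f_A(Y_{t-1}^-)=1\}$ form an algebra that
generates $\sigma(Y_{t-1}^-)$. This proves \eqref{model}.

\paragraph{Uniqueness.}
Let $(Z_t)_{t\in\Z}$ be any solution of \eqref{model}. The conditional law of
$Z_t$ given $Z_{t-1}^-$ is $P(\cdot\mid Z_{t-1}^-)$, so
$\E[f(Z_t^-)\mid Z_{t-1}^-]=Tf(Z_{t-1}^-)$ for every bounded measurable $f$. By
iteration, $\E[f(Z_t^-)\mid Z_{t-n}^-]=T^nf(Z_{t-n}^-)$, and \eqref{cyl} yields
\begin{equation}\label{memory}
\left|\P\left((Z_t,\ldots,Z_{t-k+1})\in A\mid Z_{t-n}^-\right)-\pi_k(A)\right|
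\le k/W_n\quad\text{a.s.}
\end{equation}
Taking expectations and letting $n\to\infty$, we see that
$(Z_t,\ldots,Z_{t-k+1})$ has law $\pi_k$ for all $t$ and $k$. Hence
$(Z_t)_{t\in\Z}$ and $(Y_t)_{t\in\Z}$ have the same distribution, say $\pi$.

\paragraph{Ergodicity.}
Let $\tau$ be the shift on $X^{\Z}$, given by $(\tau\omega)_t=\omega_{t+1}$.
Let $C$ and $D$ be measurable sets that depend only on the coordinates
$s-k+1,\ldots,s$. Applying \eqref{memory} with $t=s+n$ and integrating over
$C$, we obtain
\[
\left|\pi(C\cap\tau^{-n}D)-\pi(C)\pi(D)\right|\le k/W_n\longrightarrow0 .
\]
Every measurable set can be approximated in $\pi$-measure by sets that depend
on finitely many coordinates, and $\tau$ preserves $\pi$. Therefore
$\pi(C\cap\tau^{-n}D)\to\pi(C)\pi(D)$ for all $C,D\in\X^{\otimes\Z}$, which is
the mixing property. If $C$ is invariant, the choice $D=C$ gives
$\pi(C)=\pi(C)^2$, so the process is ergodic.
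\hfill\qedsymbol

\end{document}
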